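# Sharp Noise Constant of the Weighted Dantzig Selector Under High-Order Restricted Isometry

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yu and Baek gave error bounds for weighted ℓ₁-minimization that improve on their unweighted counterparts for any positive accuracy of the support estimate. This letter determines how far their noise constant for the Dantzig constraint can be lowered. For every weight in $(0,1]$ and every bound $\delta\in(0,1)$ on a restricted isometry constant of sufficiently high order, the error on $k$-sparse signals at noise level $\eta$ is at most $2\sqrt Q\,\eta$, with $Q$ explicit. We construct matrices with unit-norm columns that attain this bound as $k\to\infty$ with the proportions fixed. In this regime, some weight lowers the worst-case error if and only if the accuracy exceeds the root $\alpha_*\in(0,1/2)$ of $\delta^2=(1-2\alpha_*)^2(1+3\alpha_*)/(1-\alpha_*)$. For Gaussian noise, with $\eta=\sigma\sqrt{2\ln n}$, $k=n^{o(1)}$ and lexicographic tie-breaking, the sharp constant is $\sqrt Q$.**

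***Index Terms*—Compressive sensing, Dantzig selector, lower bounds, partial support information, weighted ℓ₁-minimization.**

## I. Introduction

Compressive sensing seeks a sparse signal $\mathbf x\in\mathbb R^n$ from the measurements

$$\mathbf y=\mathbf A\mathbf x+\mathbf e, \tag{1}$$

where the columns $\mathbf a_j$ of $\mathbf A\in\mathbb R^{m\times n}$ have unit norm and $\mathbf e$ is noise. Suppose that an estimate $T$ of the support is available. It has $l$ indices, of which a fraction $\alpha$, called the accuracy, is correct. Put $w_i=w\in(0,1]$ on $T$ and $w_i=1$ elsewhere. The *weighted Dantzig selector* is

$$\min_{\mathbf u}\ \|\mathbf u\|_{1,\mathbf w}:=\sum_i w_i|u_i|\quad\text{subject to }\ \|\mathbf A^T(\mathbf y-\mathbf A\mathbf u)\|_\infty\le\eta, \tag{2}$$

with $\eta>0$. For $w=1$ it is the estimator of [2]. Its analysis usually rests on two constants from [1].

*Definition 1 (RIC):* The restricted isometry constant $\delta_s$ is the least number such that $\big|\|\mathbf A\mathbf u\|_2^2-\|\mathbf u\|_2^2\big|\le\delta_s\|\mathbf u\|_2^2$ for all $s$-sparse $\mathbf u$.

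*Definition 2 (ROC):* The restricted orthogonality constant $\theta_{s,s'}$ is the maximum of $|\langle\mathbf A\mathbf u,\mathbf A\mathbf u'\rangle|$ over disjointly supported unit vectors that are $s$-sparse and $s'$-sparse, respectively. It satisfies $\theta_{s,s'}\le\delta_{s+s'}$.

Friedlander *et al.* [3], working with an ℓ₂ constraint, obtained better bounds from weighting when $\alpha>1/2$. Yu and Baek [4] treated (2) as well. For $a\ge(1-\alpha)l$, $b\le4a$ and $\delta_{k+a}+\gamma\theta_{k+a,b}<1$, they bounded the error on $k$-sparse signals by $C_3\eta$, where

$$C_3=\frac{2\sqrt{(1+\gamma^2)(k+a)}}{1-\delta_{k+a}-\gamma\theta_{k+a,b}}. \tag{3}$$

When $b\le2wa$, their coefficient is $\gamma=(w\sqrt k+(1-w)\sqrt{k-\alpha l})/\sqrt b$, so weighting decreases $C_3$ for every $\alpha>0$. Later bounds are due to Cai and Zhang [5], [6] for $w=1$ and to Chen and Li [7], [8] for general $w$; see also [9]. The sharpness statements in [5]–[8] concern the recovery conditions and leave the error constants open. A comparison of upper bounds therefore does not tell us whether an inaccurate estimate reduces the error itself.

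In this letter we find the best constant for RICs of high order and large $k$. It yields the exact accuracy at which weighting begins to help. This accuracy is positive for every $\delta<1$, and it tends to $1/2$ for nearly isometric matrices. To our knowledge, the sharp constant is new even for $w=1$.

Like the cone invertibility bounds of Ye and Zhang [10], our upper bound uses only a cone inequality and the constraint in (2). The main step of the lower bound shows that nothing more can be used: adjoining nearly orthogonal columns forces the error of every minimizer to be almost as long as a prescribed vector of the cone. Bellec [11] proved a result of similar purpose for the prediction error of the Lasso, by a different argument.

Section II contains the bound and the construction. Section III derives the critical accuracy and makes comparisons with [4]–[8]. Gaussian noise is treated in Section IV, and Section V concludes.

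## II. Worst-Case Error of the Weighted Dantzig Selector

Let $T_0$ index the $k$ largest entries of $\mathbf x$ in magnitude, so that $|T_0\cap T|=\alpha l$. We call the $f=(1-\alpha)l$ indices of $T\setminus T_0$ *false*, and the indices outside $T\cup T_0$ *outer*. We write $t_+=\max(t,0)$, $\mathbf G=\mathbf A^T\mathbf A$, $\mathbf z=\mathbf A^T\mathbf e$, and $\mathbf 1_J$ for the indicator vector of a set $J$. Put

$$W_1=\sum_{i\in T_0}w_i,\qquad W_2=\sum_{i\in T_0}w_i^2,\qquad E=\sum_{i\notin T_0}w_i|x_i|.$$

For $q>1$ and $\mu\in I_q:=[q^2-q,\ (q^2-q)/w]$, let

$$\Phi(q,\mu)=\sum_{i\in T_0}\big[(q^2+\mu w_i)^2-q^2\big]+f\big[(q^2-\mu w)^2-q^2\big].$$

For $\delta\in(0,1)$, define

$$Q=\inf\left\{\frac{\Phi(q,\mu)}{(1-\delta^2)q^2-1}:\ q>\frac1{\sqrt{1-\delta^2}},\ \mu\in I_q\right\}, \tag{4}$$

$$s_0=\min\Big\{Q,\ k+(1-w)f+\sqrt{W_2Q}\Big\}. \tag{5}$$

Given an order $s$, we refer to $\delta,w,\alpha,l/k,s/k$ as the *proportions*. They determine $Q/k$ and $s_0/k$.

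*Theorem 2.1:* Suppose that $\delta_s\le\delta$ for an integer $s>s_0$ and that $\|\mathbf A^T\mathbf e\|_\infty\le\eta$. If $\mathbf x$ is $k$-sparse, every solution $\mathbf x^*$ of (2) satisfies

$$\|\mathbf x-\mathbf x^*\|_2\le2\sqrt Q\,\eta. \tag{6}$$

For general $\mathbf x$ and every $\varepsilon>0$, we have $\|\mathbf x-\mathbf x^*\|_2\le(1+\varepsilon)2\sqrt Q\,\eta+CE/\sqrt k$, where $C$ depends only on $\varepsilon$ and the proportions.

*Theorem 2.2:* Fix the proportions and $\varepsilon\in(0,1)$, and let $k$ and $n/k$ be sufficiently large. There exist a matrix $\mathbf A$ with unit-norm columns, $m=O(k\ln(n/k))$ and $\delta_s\le\delta$, a signal $\mathbf x$ supported on $T_0$, and a noise vector with $\|\mathbf A^T\mathbf e\|_\infty\le\eta$, such that every solution of (2) satisfies

$$\|\mathbf x-\mathbf x^*\|_2\ge(1-\varepsilon)\,2\sqrt Q\,\eta. \tag{7}$$

Theorem 2.2 does not require $s>s_0$. The constant in the bound on $m$ depends on $\varepsilon$ and the proportions.

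*Proof of Theorem 2.1:* For a vector $\mathbf u$, define

$$N=\sum_i\max(|u_i|,u_i^2),\qquad P=\sum_i(|u_i|-1)_+^2,\qquad \Gamma=\sum_{i\in T_0}w_i|u_i|-\sum_{i\notin T_0}w_i|u_i|.$$

We also allow fractional numbers of entries. A *profile* assigns a magnitude to each index of $T_0$. It also lists finitely many false and outer magnitudes, possibly zero, with nonnegative real multiplicities, the false multiplicities adding up to $f$. For a profile, the sums $N,P,\Gamma$ are taken with multiplicities. Every vector defines a profile.

*Lemma 2.3:* For $q>1$ and $\mu\in I_q$, every profile satisfies

$$(q^2-1)N-q^2P+2\mu\Gamma\le\Phi(q,\mu). \tag{8}$$

In particular, $\Gamma\ge0$ and $P\le\delta^2N$ imply $N\le Q$.

*Proof:* Let $\psi(t)=(q^2-1)\max(t,t^2)-q^2(t-1)_+^2$. For $t\ge0$ and $c\ge q-q^2$,

$$\psi(t)+2ct\le(q^2+c)^2-q^2. \tag{9}$$

Indeed, for $t\ge1$ the right side minus the left side equals $(t-q^2-c)^2$. At $t=0$ the inequality holds because $q^2+c\ge q$, and on $[0,1]$ the left side is linear.

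Apply (9) with $c=\mu w_i$ on $T_0$ and with $c=-\mu w$ on the false indices. On the outer indices, $c=q-q^2$ gives $\psi(t)-2\mu t\le0$. Summing proves (8), and the last assertion follows from (4). ∎

The next lemma allows a small excess in the constraint, which will be needed in Section IV. Let

$$D(\mathbf u)=\sum_{i:\,|u_i|>1}\big(\operatorname{sign}(u_i)(\mathbf G\mathbf u)_i-1\big)_+^2.$$

*Lemma 2.4:* Let $\delta_s\le\delta$, $s>s_0$ and $Q'>Q$. There is $c>0$, depending only on $Q'/k$ and the proportions, such that $\Gamma(\mathbf u)\ge-ck$ and $D(\mathbf u)\le ck$ imply $\|\mathbf u\|_2^2\le Q'$.

*Proof:* By decreasing $Q'$ and taking $c$ small, we may assume that

$$\min\{Q',\,k+(1-w)f+\sqrt{W_2Q'}\}+ck\le s.$$

Fix a pair $(q,\mu)$ in (4) with $\Phi(q,\mu)<((1-\delta^2)q^2-1)Q'$. Suppose that $\|\mathbf u\|_2^2>Q'$, so that $N(\mathbf u)>Q'$. Both hypotheses on $\mathbf u$ survive multiplication by a factor in $(0,1)$. We may therefore rescale so that $N(\mathbf u)=Q'$.

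Write $\mathbf u=\bar{\mathbf u}+\mathbf p$, where $\bar{\mathbf u}$ is $\mathbf u$ clipped entrywise to $[-1,1]$. Then $\|\mathbf p\|_2^2=P$ and $\|\bar{\mathbf u}\|_1\le Q'$. Since $\min(t,1)\le1-w+wt$, we also have

$$\|\bar{\mathbf u}\|_1\le k+(1-w)f+\sum_{i\notin T_0}w_i|u_i|\le k+(1-w)f+\sqrt{W_2Q'}+ck.$$

Hence $\|\bar{\mathbf u}\|_1\le s$.

We now use a sparse convex decomposition, as in [6], [12]. The vertices of $\{\mathbf t\in[0,1]^n:\sum_i t_i\le s\}$ are 0–1 vectors. Thus $\bar{\mathbf u}$ is the mean of a random $s$-sparse vector $\mathbf U$ with $U_i\in\{0,\operatorname{sign}u_i\}$. Necessarily $U_i=\operatorname{sign}u_i$ wherever $p_i\ne0$. So $\mathbf p$ and $\mathbf p+\mathbf U$ are supported in a common set of at most $s$ indices, and $\mathbb E\|\mathbf p+\mathbf U\|_2^2=N(\mathbf u)$. It follows that

$$\langle\mathbf p,(\mathbf I-\mathbf G)\mathbf u\rangle=\mathbb E\langle\mathbf p,(\mathbf I-\mathbf G)(\mathbf p+\mathbf U)\rangle\le\delta\sqrt{PQ'}.$$

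On the other hand, $\langle\mathbf p,\mathbf u\rangle=P+\|\mathbf p\|_1$ and $\langle\mathbf p,\mathbf G\mathbf u\rangle\le\|\mathbf p\|_1+\sqrt{P\,D(\mathbf u)}$. Therefore $\sqrt P\le\delta\sqrt{Q'}+\sqrt{ck}$, and (8) gives

$$(q^2-1)Q'-q^2\big(\delta\sqrt{Q'}+\sqrt{ck}\big)^2-2\mu ck\le\Phi(q,\mu).$$

For small $c$, this contradicts the choice of $(q,\mu)$. ∎

Let $\mathbf h=\mathbf x^*-\mathbf x$. Since $\mathbf x$ is feasible, $\|\mathbf G\mathbf h\|_\infty\le2\eta$ and $\|\mathbf x+\mathbf h\|_{1,\mathbf w}\le\|\mathbf x\|_{1,\mathbf w}$. The latter implies $\Gamma(\mathbf h)\ge-2E$. Lemma 2.4 applies to $\mathbf u=\mathbf h/(2\eta+2E/(ck))$, for which $D(\mathbf u)=0$, and gives

$$\|\mathbf h\|_2\le2\sqrt{Q'}\,\big(\eta+E/(ck)\big).$$

Take $Q'=(1+\varepsilon)^2Q$ in general, and let $Q'\downarrow Q$ when $E=0$. ∎

*Proof of Theorem 2.2:* We first find a profile for which Lemma 2.3 is tight. For $q>1$, let $\mu$ be the point of $I_q$ nearest to

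$$\mu_0=\frac{q^2(wf-W_1)}{W_2+w^2f}.$$

Put $R=q^2W_1+\mu W_2$ and $t_F=q^2-\mu w\ge q$. Consider the profile whose nonzero magnitudes are

$$\begin{cases}q^2+\mu w_i, & i\in T_0,\\ t_F, & \text{on } n_1=\min\{f,\,R/(wt_F)\}\text{ false indices},\\ q, & \text{on } n_2=(R-n_1wt_F)/q\text{ outer indices}.\end{cases} \tag{10}$$

*Lemma 2.5:* For some $q\in(1,\,1/(1-\delta)]$, the profile (10) has $\Gamma=0$, $P=\delta^2N$ and $N=Q$. The corresponding pair $(q,\mu)$ attains the infimum in (4).

*Proof:* We have $\Gamma=0$ by construction, and $R-fwt_F=(W_2+w^2f)(\mu-\mu_0)$. If $n_2>0$, then $\mu>\mu_0$, so $\mu=q^2-q$. If $n_1<f$, then $\mu<\mu_0$, so $\mu=(q^2-q)/w$ and $t_F=q$. In all cases, every inequality summed in Lemma 2.3 is an equality, including those for the zero entries. Thus $(q^2-1)N-q^2P=\Phi(q,\mu)$.

The ratio $P/N$ is continuous in $q$ and tends to $0$ as $q\downarrow1$. It is at least $(1-1/q)^2$, because all nonzero magnitudes are at least $q$. So $P=\delta^2N$ for some $q\le1/(1-\delta)$. For this $q$,

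$$((1-\delta^2)q^2-1)N=\Phi(q,\mu)>0.$$

Hence $(q,\mu)$ is allowed in (4) and $N\ge Q$. Lemma 2.3 gives $N\le Q$. ∎

*Step 1) The target error.* In the profile of Lemma 2.5, the magnitudes depend only on the proportions, and the multiplicities are proportional to $k$. Multiply the magnitudes by $\lambda\in(1/q,1)$, which makes $P/N$ strictly smaller. Then replace $n_1,n_2$ by $\lfloor(1-\varepsilon')n_1\rfloor,\lfloor(1-\varepsilon')n_2\rfloor$.

This defines a vector $\mathbf v$ whose entries exceed $1$ on its support $S\supseteq T_0$. Choose $\lambda$ close to $1$ and then $\varepsilon'>0$ small. There is a constant $\delta'<\delta$ such that, for large $k$,

$$(1-\varepsilon/2)\sqrt Q\le\|\mathbf v\|_2\le\sqrt Q,\qquad\|\mathbf v-\mathbf 1_S\|_2\le\delta'\|\mathbf v\|_2,\qquad\Gamma(\mathbf v)\ge\varepsilon'\lambda wk. \tag{11}$$

The last bound uses $R\ge wk$. We have $|S|\le Q$, and $S$ splits into at most four groups on which $\mathbf v$ is constant. For large $k$, each group has at least two elements. We identify vectors supported on $S$ with elements of $\mathbb R^S$.

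Let $\omega_i=-w_i$ on $T_0$ and $\omega_i=w_i$ on $S\setminus T_0$, so that $\langle\boldsymbol\omega,\mathbf v\rangle=-\Gamma(\mathbf v)$. The projection of $\boldsymbol\omega$ orthogonal to $\mathbf v$ is

$$\mathbf g=\boldsymbol\omega+\Gamma(\mathbf v)\,\mathbf v/\|\mathbf v\|_2^2,\qquad\langle\mathbf g,\mathbf v\rangle=0,\qquad\|\mathbf g\|_2^2\le|S|\le Q. \tag{12}$$

*Step 2) The columns in $S$.* Let $\mathbf p=\mathbf v-\mathbf 1_S$, and let $V\subseteq\mathbb R^S$ be spanned by the indicators of the groups. Choose a symmetric orthogonal map $\mathbf H$ of $V$ taking $\mathbf v/\|\mathbf v\|_2$ to $\mathbf p/\|\mathbf p\|_2$; a reflection or the identity will do. Set $\boldsymbol\Delta=-(\|\mathbf p\|_2/\|\mathbf v\|_2)\mathbf H$ on $V$.

If $\boldsymbol\Delta$ were extended by zero, its diagonal on a group of size $r$ would be a constant $d/r$ with $|d|\le\delta'$. We extend it instead by the scalar $-d/(r-1)$ on the zero-sum vectors of that group, which cancels this diagonal. Then $\boldsymbol\Delta$ is symmetric, has zero diagonal and norm at most $\delta'$, and satisfies $\boldsymbol\Delta\mathbf v=-\mathbf p$. Consequently $\mathbf A_0=(\mathbf I+\boldsymbol\Delta)^{1/2}$ has unit-norm columns, and $\mathbf A_0^2\mathbf v=\mathbf 1_S$.

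*Step 3) The remaining columns.* Let $\kappa$ be a large integer, and put $M=\kappa k$ and $\beta=\kappa^{-2}$. Except in row counts, constants in $O(\cdot)$ below do not depend on $\kappa$, $k$ or $n$.

By [13], a normalized random sign matrix with $O(\beta^{-2}M\ln(n/M))$ rows and $n-|S|$ columns has $\delta_{3M}\le\beta$ with positive probability when $n/M$ is large. Fix such a matrix $\mathbf B$, with columns indexed by $S^c$. Define

$$\mathbf A=\begin{bmatrix}\mathbf A_0&\mathbf g'\mathbf 1^T/M\\ \mathbf 0&\xi\mathbf B\end{bmatrix},\qquad\mathbf g'=\mathbf A_0^{-1}\mathbf g,\qquad\xi=\sqrt{1-\|\mathbf g'\|_2^2/M^2}. \tag{13}$$

All columns have unit norm, and $\|\mathbf g'\|_2^2\le Q/(1-\delta)=O(k)$. The upper right block maps $s$-sparse unit vectors to vectors of norm at most $\sqrt s\,\|\mathbf g'\|_2/M=O(1/\kappa)$. Also $1-\xi^2=O(\kappa^{-2})$. For large $\kappa$ we have $3M\ge s$, and therefore

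$$\delta_s(\mathbf A)\le\max(\delta',\beta)+O(1/\kappa)\le\delta.$$

Since $\langle\mathbf g,\mathbf v\rangle=0$, we also have

$$\mathbf G\mathbf v=\mathbf 1_S. \tag{14}$$

Take the signal $\mathbf x$ equal to $-2\eta\mathbf v$ on $T_0$ and to zero elsewhere.

*Lemma 2.6:* Suppose that $\mathbf x+\tau\mathbf v$ is feasible in (2) for some $\tau\in(0,2\eta]$. Suppose also that $z_j\ge(1-\beta)\eta$ on a set $J$ of $M$ indices outside $S\cup T$. Then every solution of (2) satisfies

$$\|\mathbf x^*-\mathbf x\|_2\ge(\tau-O(\eta/\kappa))\|\mathbf v\|_2.$$

*Proof:* Let $\mathbf h=\mathbf x^*-\mathbf x$, and let $\mathbf h'$ be its part outside $S$. Comparing $\mathbf x^*$ with $\mathbf x+\tau\mathbf v$ gives

$$-\tau\Gamma(\mathbf v)\ge\|\mathbf x+\mathbf h\|_{1,\mathbf w}-\|\mathbf x\|_{1,\mathbf w}\ge\langle\boldsymbol\omega,\mathbf h_S\rangle+\|\mathbf h_J\|_1. \tag{15}$$

The first inequality implies $\Gamma(\mathbf h)\ge0$, so $\|\mathbf h\|_1\le2\sqrt k\,\|\mathbf h\|_2/w$. We may assume $\|\mathbf h\|_2\le\tau\|\mathbf v\|_2$, since otherwise there is nothing to prove. Then $\|\mathbf h\|_2=O(\eta\sqrt k)$ and $\|\mathbf h\|_1=O(\eta k)$.

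Feasibility of $\mathbf x^*$ gives $(\mathbf G\mathbf h)_j\ge z_j-\eta\ge-\beta\eta$ on $J$. Summing over $J$,

$$-\beta M\eta\le\langle\mathbf g,\mathbf h_S\rangle+\frac{\|\mathbf g'\|_2^2}{M}\mathbf 1^T\mathbf h'+\xi^2\langle\mathbf B\mathbf 1_J,\mathbf B\mathbf h'\rangle. \tag{16}$$

The left side and the middle term on the right are $O(\eta k/\kappa)$ in magnitude. For the last term, split $\mathbf h'$ into blocks of $M$ entries in order of decreasing magnitude. Their ℓ₂-norms add up to at most $\|\mathbf h\|_2+\|\mathbf h\|_1/\sqrt M$. Since $\delta_{2M}(\mathbf B)\le\beta$,

$$\xi^2\langle\mathbf B\mathbf 1_J,\mathbf B\mathbf h'\rangle\le\|\mathbf h_J\|_1+\beta\big(\sqrt M\|\mathbf h\|_2+\|\mathbf h\|_1\big)\le\|\mathbf h_J\|_1+O(\eta k/\kappa).$$

Thus $\langle\mathbf g,\mathbf h_S\rangle+\|\mathbf h_J\|_1\ge-O(\eta k/\kappa)$. Together with (12) and (15), this yields

$$\tau\Gamma(\mathbf v)\le\Gamma(\mathbf v)\frac{\langle\mathbf v,\mathbf h\rangle}{\|\mathbf v\|_2^2}+O(\eta k/\kappa).$$

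Divide by $\Gamma(\mathbf v)$, and use (11) and the Cauchy–Schwarz inequality. ∎

*Step 4) The noise.* Choose any set $J$ of $M$ indices outside $S\cup T$. By [1, Lemma 2.2], if $\mathbf B$ satisfies $\delta_M+\theta_{M,M}+\theta_{M,2M}<1$, there is a vector $\mathbf r$ with $(\mathbf B^T\mathbf r)_j=1$ on $J$ and $\|\mathbf B^T\mathbf r\|_\infty\le1$. This applies because $\beta<1/3$.

Let $\mathbf e=\eta\,(\mathbf A_0\mathbf v,\ \mathbf r/\xi)$. Then $\mathbf z$ equals $\eta$ on $S$ and $\eta\mathbf B^T\mathbf r$ off $S$. Hence $\|\mathbf z\|_\infty\le\eta$, and $\mathbf x+2\eta\mathbf v$ is feasible by (14). For large $\kappa$, Lemma 2.6 with $\tau=2\eta$ and (11) give (7). ∎

## III. Discussion

We now ask when the support estimate reduces the error. Write $Q_w$ for the value of (4) at weight $w$, and assume $l\ge1$.

*Theorem 3.1:* Let $\alpha_*$ be the unique root in $(0,1/2)$ of

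$$\delta^2=\frac{(1-2\alpha_*)^2(1+3\alpha_*)}{1-\alpha_*}. \tag{17}$$

Then $Q_1=k(1-\alpha_*)/(4\alpha_*^4)$. If $\alpha\le\alpha_*$, then $Q_w\ge Q_1$ for all $w\in(0,1]$. If $\alpha>\alpha_*$, then $Q_w<Q_1$ for all $w<1$ sufficiently close to $1$.

Suppose that $s$ exceeds the value of $s_0$ at $w=1$. If $\alpha>\alpha_*$, then by (5) it also exceeds $s_0$ for $w$ near $1$. Theorem 2.2 holds at every order. Hence, in the limit of large $k$ and $n/k$, *some weight reduces the worst-case error if and only if $\alpha>\alpha_*$*, whatever the ratio $l/k$.

*Proof:* The logarithmic derivative of the right side of (17) is

$$\frac4{(1+3\alpha_*)(1-\alpha_*)}-\frac4{1-2\alpha_*}<0.$$

So that side decreases from $1$ to $0$, and the root is unique.

For $w=1$, the profile (10) has magnitude $q(2q-1)$ on $T_0$ and $k(2q-1)$ further entries of magnitude $q$. Thus

$$N=2kq^3(2q-1),\qquad P=2kq(q-1)^2(2q+3).$$

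The equation $P=\delta^2N$ is (17) with $\alpha_*=1/(2q)$, and $N$ is then the stated value of $Q_1$. Keep this $q$ fixed.

Suppose $\alpha>\alpha_*$. The pair $(q,\mu)$ with $\mu=q^2-q$ is allowed in (4) for every $w$, and it is optimal for $w=1$. At $w=1$,

$$\partial_w\Phi=2\mu\big[\alpha l\,q(2q-1)-fq\big]=2\mu ql\,(2q\alpha-1)>0.$$

So a small decrease of $w$ gives $Q_w<Q_1$.

Suppose $\alpha\le\alpha_*$, and evaluate $\Gamma$ for the same profile at a weight $w$. If $f\le k(2q-1)$, all false indices are occupied, and $\Gamma=(1-w)ql(1-2q\alpha)\ge0$. Otherwise all nonzero entries outside $T_0$ are false, and $\Gamma=(W_1-wk)q(2q-1)\ge0$. In both cases Lemma 2.3 gives $Q_1=N\le Q_w$. ∎

Table I lists some values. Expanding (17) gives $\alpha_*\sim\frac12\sqrt{1-\delta}$ as $\delta\to1$. Thus very low accuracy helps only when $\delta$ is close to $1$.

**Table I.** Critical accuracy, with the sharp constant and the order $s_0$ at $w=1$ (rounded).

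| $\delta$ | $0^+$ | 0.207 | 0.383 | 0.577 | 0.764 | 0.961 |
|---|---|---|---|---|---|---|
| $\alpha_*$ | 1/2 | 0.45 | 0.40 | 1/3 | 0.25 | 0.10 |
| $2\sqrt{Q_1/k}$ | 2.83 | 3.66 | 4.84 | 7.35 | 13.9 | 94.9 |
| $s_0/k$ | 2 | 2.83 | 3.42 | 4.67 | 7.93 | 48.4 |

We next compare our results with the earlier bounds.

1) *Nearly isometric matrices.* As $\delta\downarrow0$, Lemma 2.5 gives $q\to1$ and $\mu\to0$. By (10), $Q$ then decreases to

$$Q^\circ=k+\min\{W_1+(1-w)f,\ W_1/w\}. \tag{18}$$

When $wf\le W_1$, this equals $2k+(1-w)(1-2\alpha)l$. The restriction $s>s_0$ disappears in this limit, because $\delta_{cr}\le c\,\delta_{2r}$ for positive integers $c,r$ [14, Cor. 3.4].

For $w=1$, (18) shows that the limiting constant $2\sqrt{2k}$ of [5] cannot be improved. For $w<1$, the corresponding bound in [7] has $2\max\{k,\,k+(1-2\alpha)l\}$ in place of $Q^\circ$, which is larger whenever $\alpha\ne1/2$. With exactly orthonormal columns, (2) is soft thresholding and the constant is $2\sqrt k$. The worst case is therefore discontinuous at $\delta=0$.

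2) *The bound of Yu and Baek.* For $s\ge k+a+b$ and $(1+\gamma)\delta<1$, the matrices (13) satisfy the condition of [4]. Take $l=a=b=k$ and $\alpha=0.1$. Passing from $w=1$ to $w=1/2$ decreases the upper bound (3), but it increases $Q^\circ$ from $2k$ to $2.4k$. For small $\delta$ and large $k$, the bound and the true worst-case error thus move in opposite directions.

3) *Larger RICs.* For $w=1$ and $\delta_{tk}\le\delta<\sqrt{(t-1)/t}$, the constant in [6] is $2\sqrt{2tk}\big/\big(1-\delta\sqrt{t/(t-1)}\big)$. At $\delta=1/\sqrt3$ it exceeds $16\sqrt k$ for every allowed $t$. Under $\delta_{5k}\le1/\sqrt3$, the sharp constant is $\sqrt{54k}\approx7.35\sqrt k$.

4) *Many false indices.* The constants in [4], [7], [8] grow without bound with $f$, whereas $Q$ saturates. For $\delta\le1/2$,

$$K/2\le Q\le16K,\qquad K=k+\min\Big\{f,\ \frac{W_1}w+\frac{\delta^2W_2}{w^2}\Big\}. \tag{19}$$

For the upper bound, $q=\mu=2$ gives $Q\le16k+6f$. The choice $q^2=1/(1-2\delta^2)$ and $\mu=(q^2-q)/w\le2\delta^2q^2/w$ gives $Q\le4k+8W_1/w+8\delta^2W_2/w^2$.

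For the lower bound, let $r=\min\{f,\delta^2W_2/w^2\}$. Take magnitudes $1+w_i\delta\sqrt{r/W_2}$ on $T_0$ and $r$ false entries of magnitude $1$. This profile has $\Gamma\ge0$ and $P=\delta^2r\le\delta^2N$, so $Q\ge r$ by Lemma 2.3. Adding $Q\ge Q^\circ\ge k+\min\{f,W_1/w\}$ gives $2Q\ge K$.

## IV. Extensions

Let $\mathbf e\sim\mathcal N(0,\sigma^2\mathbf I_m)$ and $\eta=\sigma\sqrt{2\ln n}$, with $\mathbf A$, $\mathbf x$ and $T$ deterministic. The event $\Omega=\{\|\mathbf z\|_\infty\le\eta\}$ has probability at least $1-1/\sqrt{\pi\ln n}$. In [4], the deterministic bound is applied on this event. We show that this reduction loses a factor of two even when the deterministic constant is sharp.

The solutions of (2) form a nonempty compact polytope. In this section $\mathbf x^*(\mathbf y)$ denotes its lexicographically smallest point, which covers the case of a unique solution.

*Theorem 4.1:* Fix the proportions and $\varepsilon\in(0,1)$.

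(a) If $s>s_0$, $\delta_s\le\delta$ and $\mathbf x$ is $k$-sparse, then

$$\|\mathbf x-\mathbf x^*\|_2\le(1+\varepsilon)\,\sigma\sqrt{2Q\ln n}$$

with probability tending to $1$ as $n\to\infty$, uniformly in $\mathbf A$, $\mathbf x$ and $T$.

(b) If $k\to\infty$ and $\ln k/\ln n\to0$, there exist matrices with unit-norm columns, $m=O(k\ln n)$ and $\delta_s\le\delta$, and signals supported on $T_0$, such that

$$\|\mathbf x-\mathbf x^*\|_2\ge(1-\varepsilon)\,\sigma\sqrt{2Q\ln n}$$

with probability tending to $1$. This holds for every solution of (2).

For $w=1$ and $\delta\downarrow0$, the worst-case squared error in this regime is therefore asymptotic to $4\sigma^2k\ln n$. This is twice its value for orthonormal columns. Part (b) concerns the threshold $\sigma\sqrt{2\ln n}$ of [4]; we make no claim for larger thresholds.

*Proof:* For (a), we show that the noise is small on almost all coordinates where the error is large. We use a translation property that is familiar from the Lasso.

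*Lemma 4.2:* If $\varsigma\in\{\pm1\}$ and $\varsigma x_j^*(\mathbf y)>t>0$, then

$$\mathbf x^*(\mathbf y-\varsigma t\mathbf a_j)=\mathbf x^*(\mathbf y)-\varsigma t\mathbf 1_{\{j\}}.$$

*Proof:* Put $\mathbf y'=\mathbf y-\varsigma t\mathbf a_j$. Translation by $\varsigma t\mathbf 1_{\{j\}}$ maps the feasible set for $\mathbf y'$ onto that for $\mathbf y$. It raises the objective by at most $w_jt$, and by exactly $w_jt$ at the point $\mathbf x^*(\mathbf y)-\varsigma t\mathbf 1_{\{j\}}$. So this point is optimal for $\mathbf y'$, and every solution for $\mathbf y'$ is translated to a solution for $\mathbf y$. Translations preserve the lexicographic order. ∎

Let $\mathbf h=\mathbf x^*-\mathbf x$ and $\Omega'=\{\|\mathbf h\|_2\le2\sqrt Q\,\eta\}$. Theorem 2.1 gives $\Omega\subseteq\Omega'$. Fix $\zeta\in(0,1/2)$, and call $j$ *bad* if $|h_j|>\eta$ and $\operatorname{sign}(h_j)z_j>\zeta\eta$.

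Let $j\notin T_0$, so that $h_j=x_j^*$. By Lemma 4.2, the shift $\mathbf e\mapsto\mathbf e-\varsigma\zeta\eta\mathbf a_j$ maps the event $\Omega'\cap\{\varsigma h_j>\eta,\ \varsigma z_j>\zeta\eta\}$ into $\Omega'\cap\{\varsigma h_j>\eta/2\}$. On the first event, the shift decreases $\|\mathbf e\|_2^2$ by at least $\zeta^2\eta^2$. It thus multiplies the Gaussian density by at least $n^{\zeta^2}$. Summing over $\varsigma$ and $j$,

$$\sum_{j\notin T_0}\Pr(\Omega',\ j\text{ is bad})\le n^{-\zeta^2}\sum_{j\notin T_0}\Pr(\Omega',\ |h_j|>\eta/2)\le16Q\,n^{-\zeta^2}.$$

The last step holds because, on $\Omega'$, at most $16Q$ entries of $\mathbf h$ exceed $\eta/2$ in magnitude. For $j\in T_0$, we use $\Pr(|z_j|>\zeta\eta)\le2n^{-\zeta^2}$. By Markov's inequality, for each fixed $c>0$, with probability tending to $1$ the event $\Omega$ holds and at most $ck$ indices are bad.

In that case put $\mathbf u=\mathbf h/((1+\zeta)\eta)$. Then $\Gamma(\mathbf u)\ge0$, and feasibility of $\mathbf x^*$ gives

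$$\operatorname{sign}(h_j)(\mathbf G\mathbf h)_j\le\eta+\operatorname{sign}(h_j)z_j.$$

So only bad indices contribute to $D(\mathbf u)$, each by at most $1$. For any fixed $Q'/k>Q/k$, Lemma 2.4 now gives $\|\mathbf h\|_2\le(1+\zeta)\sqrt{Q'}\,\eta$. Taking $\zeta$ small and $Q'$ close to $Q$ proves (a).

For (b), take $\mathbf A$ and $\mathbf x$ from the proof of Theorem 2.2. We verify the hypotheses of Lemma 2.6 with $\tau=(1-\beta)\eta$. We have

$$\Pr\Big(\max_{i\in S}|z_i|>\beta\eta\Big)\le2Qn^{-\beta^2}\to0.$$

Together with $\Omega$ and (14), this shows that $\mathbf x+\tau\mathbf v$ is feasible with probability tending to $1$.

To find $J$, choose $M$ disjoint sets of $L=\lfloor(n-|S\cup T|)/M\rfloor=n^{1-o(1)}$ indices outside $S\cup T$. For large $k$, the variables $z_j$ in these sets have pairwise correlations at most $\beta+\|\mathbf g'\|_2^2/M^2\le\rho:=3\beta/2$. Since $\sqrt{1-\rho}>1-\beta$, we can fix $\zeta>0$ with

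$$(1-\zeta)\sqrt{1-\rho}-\zeta>1-\beta.$$

Slepian's inequality [15] states that raising the correlations of a centered Gaussian vector, with the variances fixed, makes its maximum stochastically smaller. Within one set, we may thus compare the $z_j$ with $\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_j$, where $Z_0,\dots,Z_L$ are independent $\mathcal N(0,\sigma^2)$. The probability that no $z_j$ in the set reaches $(1-\beta)\eta$ is at most

$$\Pr(Z_0<-\zeta\eta)+\Pr\Big(\max_{1\le j\le L}Z_j\le(1-\zeta)\eta\Big)\le n^{-\zeta^2}+\exp\big(-n^{1-(1-\zeta)^2-o(1)}\big).$$

Since $M=n^{o(1)}$, with probability tending to $1$ every set contains such an index. One index from each set forms $J$. For large $\kappa$, Lemma 2.6 and (11) prove (b). ∎

## V. Conclusions

For RICs of order above $s_0$ and large $k$, the best noise constant of the weighted Dantzig selector is $2\sqrt Q$ under bounded noise. It is $\sqrt Q$ in the Gaussian regime of Theorem 4.1. A support estimate can lower these constants exactly when its accuracy exceeds $\alpha_*$. For fixed $\delta$ and orders up to $s_0$, our lower bounds remain valid, but the exact constant is open. The ℓ₂-constrained program and the best coefficient of $E$ are not addressed here.
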